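# Limits of Reusable Local Posteriors in Semi-Amortized Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-amortized Bayesian inference learns the conditional posterior of one parameter block and reuses it as a Gibbs update in different hierarchical models. However, learned posteriors are approximate, and it is not known which approximations survive such reuse. We answer this question for conditional priors that range over an open subset of an exponential family, such as the Gaussians. The sampler's stationary distribution averages to the prior in every finite nested hierarchy if and only if the estimator is the exact posterior given one statistic of the data, the same for all conditioning values. For every other estimator, provided the data are informative, we construct a hierarchy in which the exact posterior of a population parameter is consistent while the sampler concentrates on a value unrelated to the truth. If the estimator is not Bayes' rule for any surrogate likelihood, its stationary total variation error can also be driven to one with its conditional KL error held fixed. In a weak-signal example, the minimizer of the training loss over one-bit summaries is consistent in a two-level model and inconsistent once a middle level is added.

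## 1 INTRODUCTION

Likelihood-free Gibbs samplers replace intractable full conditionals with approximations obtained from simulations (Rodrigues et al., 2020; Clarté et al., 2021). In semi-amortized Bayesian inference (SABI; Stevenson et al., 2026), a network $q(\theta\mid y,c)$ receives a block's observations $y$ and a context $c$ that specifies its conditional prior. Training involves only that block, so the same network can be placed under any hierarchy. Stevenson et al. use this freedom in their third experiment. They validate a network in a two-level model and then reuse it in a model with publication, dataset, and task effects.

However, the available guarantees say little about reuse. Stevenson et al. show that exact conditionals preserve the posterior, and they bound the error over finitely many sweeps. They also construct one estimator that has small average error and an inaccurate stationary distribution, because it behaves badly at rare contexts. This leaves open whether uniform accuracy, calibration at every context, or perfect optimization of the training loss would make an estimator safe to reuse.

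One class of inexact estimators is known to be safe. If $q$ is the exact posterior given a fixed statistic $h(y)$, the sampler targets the posterior given the summarized data (Clarté et al., 2021). It loses information but remains calibrated. Both Clarté et al. and Stevenson et al. allow more general summaries $h(y,c)$, which may keep different information in different contexts.

We prove that, for exponential-family conditional priors, the known class cannot be enlarged. Any other estimator fails an elementary calibration check in some nested hierarchy (Proposition 2). If the data are informative, it is also inconsistent in some model with many groups (Proposition 3). An estimator that corresponds to no surrogate likelihood has stationary error arbitrarily close to one in hierarchies that use only three contexts (Proposition 1). These results hold for each given estimator and simulator. Only the hierarchy is chosen, all contexts lie in the training range, and all other updates are exact Gibbs draws.

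We then show that the failure can occur in an ordinary latent class model, for an estimator that globally minimizes the training loss within its architecture (Proposition 4).

## 2 REUSING A LOCAL POSTERIOR

### 2.1 Local Estimators

The block $\theta$ takes values in a Borel set $\Theta\subseteq\mathbb R^d$. Throughout, its conditional priors are

$$
\pi_c(d\theta)=\exp\{c^\top T(\theta)-\psi(c)\}\,\nu(d\theta),\qquad c\in C,
$$

where $T$ is an injective Borel map and the training range $C$ is a nonempty open subset of a Euclidean space. This covers Gaussian priors whose means, or means and covariances, vary over any open set. We write $\Lambda_{c,c'}=d\pi_{c'}/d\pi_c$.

The simulator has a density $L(y\mid\theta)$ with respect to a $\sigma$-finite measure. Any design inputs and shared likelihood parameters are held fixed. The predictive densities $m_c(y)=\int L(y\mid\theta)\pi_c(d\theta)$ have the same null sets, to which "almost every $y$" refers. Since $e^{\psi(c)}m_c(y)$ is convex in $c$, we can discard one null set and assume $0<m_c(y)<\infty$ for all $y$ and $c$.

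An *estimator* assigns to each $c\in C$ a Markov kernel $q(d\theta\mid y,c)$. We require neither a density nor continuity in $c$. Two properties will matter.

- The estimator is *coherent at $y$* if $q(d\theta\mid y,c')\propto\Lambda_{c,c'}(\theta)\,q(d\theta\mid y,c)$ for all $c,c'\in C$. It then applies Bayes' rule with one surrogate likelihood, which may be wrong.
- The estimator is a *fixed-summary posterior* if there is a measurable function $h$ of $y$ alone such that, for each $c$, $q(\cdot\mid y,c)=p(\cdot\mid h(y),c)$ for almost every $y$. The exact posterior and the prior are the two extreme cases.

### 2.2 Nested Models

A *nested model* has the form $e\to z\to\theta\to y$. The pair $(e,z)$ has a prior $w$ on a finite set, and $\theta\mid e,z\sim\pi_{c_z}$ with $c_z\in C$. We require the bipartite support graph of $w$ to be connected and write $\rho$ for the prior of $z$. One SABI sweep draws, in order,

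$$
\theta\sim q(\cdot\mid y,c_z),\qquad e\sim p(e\mid z),\qquad z\sim p(z\mid e,\theta).
$$

The last two draws are exact full conditionals. The sweep depends on the previous state only through $z$, which forms an irreducible aperiodic chain. The sweep kernel $\widetilde P$ therefore has a unique stationary distribution $\widetilde\Pi_y$.

Let $\Pi_y$ be the exact posterior, and let

$$
D_y=\mathbb E_{\Pi_y}\operatorname{KL}\{p(\cdot\mid y,c_z)\,\|\,q(\cdot\mid y,c_z)\}.
$$

Proposition 1 of Stevenson et al. (2026) gives

$$
\|\Pi_y-\Pi_y\widetilde P^t\|_{\rm TV}\le\min\{1,\sqrt{tD_y/2}\}.\tag{1}
$$

We also use the *calibration error*

$$
b=\big\|\mathbb E_y\widetilde\Pi_y(z\in\cdot)-\rho\big\|_{\rm TV},
$$

where $y$ follows the model's prior predictive distribution. This is the long-run discrepancy in the law of $z$ seen by the sweep check of Stevenson et al., which builds on Geweke (2004). The requirement $b=0$ is weak in any single model, since an estimator that ignores the data satisfies it.

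## 3 LIMITS ON SAMPLER ACCURACY

We first introduce nested models whose stationary distribution is explicit for every estimator. We use them to amplify incoherence, to characterize calibration, and to obtain inconsistency with many groups. Proofs are in Appendix A.

### 3.1 Ladders and Loops

A *ladder* has rungs $z\in\{0,\ldots,k\}$ with contexts $c_0,\ldots,c_k$, a positive prior $\rho$, odds $s_1,\ldots,s_k\in[1/2,2]$, and a rate $0<\kappa\le\min_j\rho_j/6$. The variable $e$ is either a single rung or a pair of adjacent rungs. We set

$$
w(\{j-1,j\},\,j-1)=\kappa,\qquad w(\{j-1,j\},\,j)=\kappa s_j,
$$

and assign the remaining mass of rung $j$, which is at least $\rho_j/2$, to $(\{j\},j)$.

For $\Lambda=\Lambda_{c,c'}$, define

$$
u_s(c,c')=\int\frac{s\Lambda}{1+s\Lambda}\,q(d\theta\mid y,c),\qquad
d_s(c,c')=\int\frac{1}{1+s\Lambda}\,q(d\theta\mid y,c'),
$$

and let $R_s=u_s/(s\,d_s)$. This is a bridge sampling ratio (Bennett, 1976; Meng and Wong, 1996). For the exact posterior it equals the Bayes factor $m_{c'}(y)/m_c(y)$.

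A *loop* consists of three contexts, not necessarily distinct, and three rational odds in $[1/2,2]$. Its *defect* at $y$ is

$$
H=\log\{R_{s_1}(c_0,c_1)\,R_{s_2}(c_1,c_2)\,R_{s_3}(c_2,c_0)\}.
$$

Thus $e^H$ is the Bayes factor that the estimator reports between a hypothesis and itself.

**Lemma 1 (Ladders and loops).**

*(a) In every ladder,*

$$
\widetilde\Pi_y(z=j)\propto\rho_j\alpha_j,\qquad \alpha_j=\prod_{i=1}^jR_{s_i}(c_{i-1},c_i).\tag{2}
$$

*(b) Let $C'$ be dense in $C$. All loops with contexts in $C'$ have zero defect at $y$ if and only if the coherence relation holds at $y$ for all $c,c'\in C'$. In that case $R_s(c,c')=\int\Lambda_{c,c'}\,q(d\theta\mid y,c)$ for these contexts.*

### 3.2 Stationary and Finite-Sweep Error

By Lemma 1, an estimator that is not coherent at $y$ has a loop with $H\ne0$. A ladder that repeats this loop accumulates its defect.

**Proposition 1 (Amplification).** *Suppose a loop has defect $H\neq0$ at $y$, and let $\gamma>0$ be the smallest of the six numbers $u_s,d_s$ that define $H$. There are ladders $\mathcal M_1,\mathcal M_2,\ldots$ that use only the loop's contexts, have the same value of $D_y$, and satisfy*

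$$
\lim_{n\to\infty}\|\Pi_y-\widetilde\Pi_y\|_{\rm TV}=1.\tag{3}
$$

*Moreover, there are constants $K,a>0$ depending only on $\gamma$ such that, for every integer $t\ge K$, some $\mathcal M_n$ satisfies*

$$
\|\Pi_y-\Pi_y\widetilde P^t\|_{\rm TV}\ge a\min\{1,|H|\sqrt t\}.\tag{4}
$$

The stationary failure that Stevenson et al. exhibit for one estimator thus occurs for every incoherent estimator, however small its error and without any rare context. Equation (4) shows that each such estimator also realizes the $\sqrt t$ growth in (1). In the example of Section 5, $|H|$ is at least a constant times $\sqrt{D_y}$, so the two bounds match.

### 3.3 Calibration under Reuse

Errors at individual datasets could still cancel on average, and a coherent estimator could still use a wrong likelihood. Our main result determines exactly when the average is correct.

**Proposition 2 (Characterization).** *For any estimator in the setting of Section 2.1, the following are equivalent:*

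1. *$b=0$ in every ladder.*
2. *In every nested model, $\mathbb E_y\widetilde\Pi_y$ equals the joint prior of $(e,z,\theta)$.*
3. *The estimator is a fixed-summary posterior.*

*Furthermore, for every loop, some four-rung ladder with contexts $c_0,c_1,c_2,c_0$ and the loop's odds has*

$$
b\ge\frac17\,\mathbb E_y\left[\left(\frac{e^H-1}{1+\alpha_1+\alpha_2+e^H}\right)^2\right].\tag{5}
$$

Condition 1 examines only the marginal law of a finite hyperparameter. It uses no test quantity involving $\theta$ or $y$. Nevertheless, requiring it across hierarchies forces the whole estimator to be an exact posterior for some coarsening of the data. By (5), four rungs suffice to expose incoherence, and defects of opposite signs cannot cancel.

**The upper level is needed.** The equivalence fails if only models $z\to\theta\to y$ are allowed. Let $\theta\in\{0,1\}$ have prior mean $\mu\in(1/4,3/4)$, let $y=\pm1/8$ be a fair coin independent of $\theta$, and set $q(1\mid y,\mu)=\mu+y$. Under any finite mixture of contexts with mean $\bar\mu$, successive draws satisfy

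$$
\mathbb E[\theta'\mid\theta]=y+\bar\mu+\lambda(\theta-\bar\mu),
$$

where $\lambda<1$ does not depend on $y$. The stationary mean $\bar\mu+y/(1-\lambda)$ averages to $\bar\mu$. Since $z$ is drawn exactly given $\theta$, we get $b=0$. Yet the only fixed-summary posterior here is the prior.

### 3.4 Many Groups

A small calibration error becomes decisive when many groups share a population parameter.

**Proposition 3 (Inconsistency).** *Suppose $q$ is not a fixed-summary posterior and the laws $m_c$, $c\in C$, are not all equal. There is a family of priors $w_\eta$ on a fixed finite set such that the model*

$$
\eta\sim\operatorname{Unif}[-1,1],\qquad (e_i,z_i)\mid\eta\overset{\rm iid}{\sim}w_\eta,\qquad \theta_i\sim\pi_{c_{z_i}},\qquad y_i\sim L(\cdot\mid\theta_i),\qquad i\le N,
$$

*has the following properties. Each sweep draws all $\theta_i$ from $q$, followed by exact Gibbs draws of all $e_i$, all $z_i$, and $\eta$. For every true value $\eta^*\in[-1,1]$, almost surely as $N\to\infty$:*

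*(a) The exact posterior of $\eta$ converges weakly to the point mass at $\eta^*$.*

*(b) For every $\varepsilon>0$, the probability that the sampled value satisfies $\eta^{(t)}\le1-\varepsilon$ tends to zero, uniformly over initial states and sweeps $t\ge t_0$. Here $t_0$ depends on neither $N$ nor $\eta^*$.*

The sampler reports $\eta\approx1$ whatever the truth is, even when started at the generating parameters. By contrast, a fixed-summary posterior makes every sweep an exact Gibbs sweep for the data $h(y_1),\ldots,h(y_N)$. Its stationary credible sets then have nominal coverage on average over the prior, for every $N$.

### 3.5 Correction against a Teacher

Stevenson et al. suggest a Metropolis–Hastings correction against a teacher network. The corrected sampler inherits the teacher's limitations.

**Corollary 1 (Corrected updates).** *Replace the draw of $\theta$ by a Markov transition that, for each $(y,c)$, is uniformly ergodic with invariant distribution $q(\cdot\mid y,c)$. If $q$ is not coherent at $y$, the supremum over ladders of the stationary total variation error is one. If $q$ is not a fixed-summary posterior, then $b>0$ in some ladder.*

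## 4 RELATED WORK

**Likelihood-free Gibbs sampling.** Rodrigues et al. (2020) note that fitted conditionals may be incompatible. The closest result to ours is Proposition 1 of Clarté et al. (2021). It identifies the limit of hierarchical ABC-Gibbs with a partial posterior when the data summary is fixed and the hyperparameter update uses a sufficient statistic. That is essentially the implication from condition 3 to condition 2 in Proposition 2. Our contribution is the converse, together with lower bounds that apply to each estimator outside this class.

**Incompatible conditionals.** Coherence is the compatibility condition of Arnold and Press (1989), specialized to this setting. Samplers built from incompatible conditionals arise in dependency networks (Heckerman et al., 2000), imputation (Liu et al., 2014), and masked language models (Sana et al., 2026). Our loops follow the idea of Kolmogorov's cycle criterion (Kelly, 1979), and the amplification uses the familiar sensitivity of a long birth–death chain to drift. The new step is that exact Gibbs updates in a Bayesian hierarchy can convert any incoherence into such a drift. Lin et al. (2026) bound the stationary error of random-scan samplers under entropy factorization. Their bounds depend on a mixing constant of the model, whereas reuse allows the model to vary.

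**Calibration and coherence.** In a single model, many incorrect posteriors pass simulation-based calibration (Talts et al., 2018) unless the test quantities depend on the data (Modrák et al., 2025). Metodiev et al. (2025) characterize Bayes' rule by an averaging identity imposed conditionally on every data event. Wakayama and Banerjee (2026) characterize the summaries that permit exact reanalysis under every hyperprior. We assume neither exactness nor any identity conditional on the data. The loop defect is related to the self-consistency loss of Schmitt et al. (2024), but it needs no likelihood. Inequality (5) is motivated by the result of Ranjan and Gneiting (2010) that linear pools of distinct calibrated forecasts are uncalibrated.

## 5 EXAMPLE: A PERFECTLY TRAINED ESTIMATOR

The hierarchies above are built for a given estimator. We now fix two standard models and let the training loss select the estimator.

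Let $\theta\in\{-1,1\}$ have prior mean $\mu\in(-1,1)$, which serves as the context. Let

$$
L(y\mid\theta)=\frac{1+\delta\theta y}{3},\qquad y\in\{-1,0,1\},\quad 0<\delta\le\tfrac12.
$$

We minimize the SABI loss $\mathbb E[-\log q(\theta\mid h(y,\mu),\mu)]$ over all one-bit summaries $h$ and all conditional distributions $q$. The estimator is then used in two models with a population parameter $x\sim\operatorname{Unif}[-3/4,3/4]$ and $N$ conditionally independent groups.

- In the **two-level model**, $\theta_i$ has mean $x$. A sweep updates $\theta$ and then $x$.
- In the **latent class model**, $z_i\in\{-1,1\}$ has mean $x$ and $\theta_i$ has mean $z_i/2$. A sweep updates $\theta$, then $z$, then $x$.

Only $\theta$ receives learned updates.

**Proposition 4 (Reuse of the loss minimizer).** *Let the true value be $x^*\in[-1/2,1/2]$.*

*(a) For each $\mu\neq0$, the unique loss-minimizing estimator is the posterior given $\mathbf 1\{y=-\operatorname{sign}\mu\}$. With either sign used at $\mu=0$, its conditional KL error is at most $\delta^2/4$ for all $y$ and $\mu$.*

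*(b) In the two-level model, the stationary law of $x$ converges weakly to the point mass at $x^*$, almost surely as $N\to\infty$.*

*(c) In the latent class model, let $x_\infty$ be the real root of*

$$
x^3+3x=4x^*.
$$

*For every $\varepsilon>0$ and all sufficiently small $\delta$, the stationary probability of $|x-x_\infty|>\varepsilon$ tends to zero, almost surely as $N\to\infty$.*

*(d) At every $y$, some loop has $\gamma\ge1/7$ and $|H|\ge\delta/13$.*

For example, $x^*=13/32$ gives $x_\infty=1/2$. The bias persists as $\delta\to0$, although the uniform conditional error vanishes. At each context the estimator is an exact partial posterior, so it passes conditional simulation-based calibration for every function of $\theta$. It also recovers the population parameter in the two-level model.

The fixed summary $\mathbf 1\{y=1\}$ has strictly larger loss for every $\mu>0$. It is nevertheless consistent in both models, because it yields the exact posterior for Bernoulli observations whose mean identifies $x$. Here, lowering the training loss is what causes the inconsistency.

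## 6 DISCUSSION

For exponential-family conditional priors, the exactness assumption behind SABI can be relaxed to exactness given a fixed summary, and no further, if calibration is to hold under arbitrary reuse. Uniform accuracy, conditional calibration, and successful recovery in a two-level model do not replace this condition. In practice, this supports repeating sweep checks in each new hierarchy. It also supports architectures that combine the prior with a context-free likelihood surrogate. These are coherent by construction, although the surrogate must still be calibrated.

**Limitations.** Propositions 1–3 choose the hierarchy after the estimator. The long ladders of Proposition 1 mix slowly and repeat contexts, so the data identify $z$ only partly. The number of groups needed in Proposition 3 may be very large, and the example uses weak data and a one-bit summary. None of our results measures the error in the applications of Stevenson et al.

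**Future Directions.** It remains open whether the characterization holds when the upper levels are restricted to conjugate Gaussian hierarchies with unknown variances. Loop defects can be estimated from network draws and prior density ratios alone, so they could also be studied as a diagnostic or training penalty on observed data.

## A PROOFS

We abbreviate $q_c=q(\cdot\mid y,c)$. We use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). We also use the following uniqueness property.

**(U)** *Fix $c\in C$. If two finite measures on $\Theta$ give the same finite integral to $\Lambda_{c,c'}$ for all $c'$ in a dense subset of $C$, they are equal.*

Indeed, their Laplace transforms of $T$ are finite and equal on a dense subset of the open set $C-c$. By convexity they are finite and continuous on all of $C-c$, so they agree near zero. The two image measures under $T$ therefore coincide, and $T$ has a Borel inverse.

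### A.1 Proof of Lemma 1

*(a)* Given $e=\{j-1,j\}$ and $\theta$, the odds of rung $j$ against rung $j-1$ are $s_j\Lambda_{c_{j-1},c_j}(\theta)$. Hence $z$ is a birth–death chain with

$$
\Pr(j-1\to j)=\frac{\kappa}{\rho_{j-1}}\,u_{s_j}(c_{j-1},c_j),\qquad
\Pr(j\to j-1)=\frac{\kappa s_j}{\rho_j}\,d_{s_j}(c_{j-1},c_j).\tag{6}
$$

Detailed balance gives (2).

*(b)* Suppose the coherence relation holds on $C'$. Substituting it into $d_s$ gives $R_s(c,c')=\int\Lambda_{c,c'}\,dq_c$. These normalizing constants multiply to one around any loop, since the three successive reweightings return $q_{c_0}$ to itself.

Conversely, suppose all defects vanish. By definition, $R_s(c,c)=1$ and $R_1(c',c)=1/R_1(c,c')$. The loop with contexts $(c,c',c)$ and odds $(s,1,1)$ then shows that $R_s(c,c')=R_1(c,c')=:R(c,c')$. With $\Lambda=\Lambda_{c,c'}$, this says

$$
\int\frac{\Lambda}{1+s\Lambda}\,dq_c=R(c,c')\int\frac1{1+s\Lambda}\,dq_{c'}
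$$

for all rational $s\in[1/2,2]$. Both sides are holomorphic on $\operatorname{Re}s>0$, where the integrands are bounded by $1/\operatorname{Re}s$ and $1$. The identity therefore holds for all $s>0$. Letting $s\downarrow0$, monotone convergence gives

$$
\int\Lambda_{c,c'}\,dq_c=R(c,c')\in(0,\infty).
$$

For $c''\in C'$, the loop $(c,c',c'')$ gives $R(c,c'')=R(c,c')R(c',c'')$, that is,

$$
\int\Lambda_{c',c''}\,\Lambda_{c,c'}\,dq_c=R(c,c')\int\Lambda_{c',c''}\,dq_{c'}.
$$

By (U), $\Lambda_{c,c'}\,q_c=R(c,c')\,q_{c'}$. ∎

### A.2 Proof of Proposition 1

Let $\mathcal M_n$ have rungs $0,\ldots,3n-1$, a uniform prior, rate $\kappa=1/(18n)$, and the loop's contexts and odds repeated periodically. The exact posterior of rung $j$ is proportional to $m_{c_j}(y)$. Thus the posterior law of the context, and hence $D_y$, does not depend on $n$.

The lap number $\ell=\lfloor z/3\rfloor$ is uniform on $\{0,\ldots,n-1\}$ under $\Pi_y$. By (2), its probabilities under $\widetilde\Pi_y$ are proportional to $e^{\ell H}$. The $l$ most probable laps have mass at least $1-e^{-l|H|}$ under $\widetilde\Pi_y$ and mass $l/n$ under $\Pi_y$. Taking $l=\lceil\sqrt n\rceil$ proves (3).

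For (4), take $n=2r$ with an integer $1\le r\le\max\{1,1/|H|\}$. Write $\sigma$ and $\tilde\sigma$ for the laws of $z$ under $\Pi_y$ and $\widetilde\Pi_y$, and $\sigma_t$ for its law after $t$ sweeps from $\Pi_y$. The event $\ell\ge r$ gives

$$
\|\sigma-\tilde\sigma\|_{\rm TV}\ge\tfrac12\tanh(r|H|/2).\tag{7}
$$

Every ratio $R_s$ in the loop lies in $[\gamma/2,2/\gamma]$, so $|H|\le3\log(2/\gamma)$. Since $n|H|\le2\max\{1,|H|\}$, the probabilities $\tilde\sigma(j)$ are within a factor $K_1=K_1(\gamma)\ge1$ of one another. By (6), each move to a neighbor has probability at least $\gamma/12$. The expected time to reach the top rung from rung $0$ is therefore

$$
\sum_{j=0}^{3n-2}\frac{\tilde\sigma\{0,\ldots,j\}}{\tilde\sigma(j)\Pr(j\to j+1)}\le\frac{12K_1(3n)^2}{\gamma}=\frac{Kr^2}{2},\qquad K:=\frac{864K_1}{\gamma}.
$$

The chain holds with probability at least $1/2$, so it admits a monotone coupling. All copies have merged once the copy started at $0$ reaches the top. For $t\ge Kr^2$, Markov's inequality shows that $t$ sweeps contract total variation by a factor of at most $1/2$. Hence

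$$
\|\sigma-\sigma_t\|_{\rm TV}\ge\|\sigma-\tilde\sigma\|_{\rm TV}-\|\sigma_t-\tilde\sigma\|_{\rm TV}\ge\tfrac12\|\sigma-\tilde\sigma\|_{\rm TV}.
$$

Given $t\ge K$, choose $r=\max\{1,\lfloor\min(\sqrt{t/K},1/|H|)\rfloor\}$. Then $t\ge Kr^2$ and $r|H|\ge\frac12\min\{1,|H|\sqrt{t/K}\}$. Together with (7), this proves (4). ∎

### A.3 Proof of Proposition 2

Condition 2 implies condition 1. Under condition 3, for almost every $y$ the sweep is an exact Gibbs sweep for the model in which only $h(y)$ is observed. Thus $\widetilde\Pi_y$ is the posterior given $h(y)$, which averages to the prior. It remains to prove (5) and to show that condition 1 implies condition 3.

**Step 1: Defects cannot cancel.** Given a loop, consider the four-rung ladders with priors $(2,1,1,1)/5$ and $(1,1,1,2)/5$. Denote their stationary laws of $z$ by $\tilde\sigma,\tilde\sigma'$ and their calibration errors by $b,b'$. The first and last rungs share a context, so both models have predictive density $(3m_{c_0}+m_{c_1}+m_{c_2})/5$. With $W=1+\alpha_1+\alpha_2+e^H$, equation (2) gives

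$$
J:=\tilde\sigma(3)-\tfrac12\tilde\sigma(0)=\frac{e^H-1}{W+1},\qquad
J':=\tfrac12\tilde\sigma'(3)-\tilde\sigma'(0)=\frac{e^H-1}{W+e^H}.
$$

Each is the expectation of a function of $z$ with prior mean zero and oscillation $3/2$. Therefore $|\mathbb E_yJ|\le3b/2$ and $|\mathbb E_yJ'|\le3b'/2$. On the other hand,

$$
J-J'=\frac{(e^H-1)^2}{(W+1)(W+e^H)}\ge\frac49\cdot\frac{(e^H-1)^2}{W^2},
$$

because the two factors in the denominator sum to at most $3W$. Hence $\max\{b,b'\}\ge\frac4{27}\mathbb E_y[(e^H-1)^2/W^2]$, which proves (5).

Now assume condition 1. Every loop then has zero defect almost everywhere. Fix a countable dense set $C_0=\{c_0,c_1,\ldots\}\subset C$. For each $c\in C$, there are countably many loops in $C_0\cup\{c\}$. Lemma 1(b) gives, for almost every $y$,

$$
q_c=\frac{\Lambda_{c_0,c}\,q_{c_0}}{a_c(y)},\qquad a_c(y)=\int\Lambda_{c_0,c}\,dq_{c_0}\in(0,\infty).\tag{8}
$$

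Define the statistic $h(y)=(a_{c_j}(y))_{j\ge1}$. By (U) and the Lusin–Souslin theorem, $q_{c_0}$ is almost everywhere a Borel function of $h(y)$. By (8), so are $a_c$ and $q_c$ for each $c$.

**Step 2: The reported Bayes factors are those of $h$.** Fix $k$. Let $M=\sum_{j=0}^km_{c_j}$, and define two points of the probability simplex by

$$
B_j=\frac{m_{c_j}}{M},\qquad X_j=\frac{a_{c_j}}{\sum_{i=0}^ka_{c_i}},\qquad j=0,\ldots,k.
$$

In a ladder with contexts $c_0,\ldots,c_k$, Lemma 1 gives $\widetilde\Pi_y(z=j)=\rho_jX_j/\rho^\top X$. Condition 1 becomes

$$
\int X_j\,\frac{\rho^\top B}{\rho^\top X}\,M\,dy=1.
$$

By homogeneity, this holds for every positive vector $\rho$. Put $\rho=\mathbf 1+\varepsilon v$ and subtract the identity at $\varepsilon=0$. For small $\varepsilon\neq0$,

$$
\int X_j\,\frac{v^\top(B-X)}{1+\varepsilon v^\top X}\,M\,dy=0.
$$

The geometric series in $\varepsilon$ converges uniformly in $y$. Thus, for all $j$, all $v$, and all integers $l\ge0$,

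$$
\int X_j\;v^\top(B-X)\,(v^\top X)^l\,M\,dy=0.\tag{9}
$$

Summing over $j$ gives $\int v^\top(B-X)(v^\top X)^lM\,dy=0$. Differentiate this polynomial identity with respect to $v_j$. The term that comes from differentiating $(v^\top X)^l$ vanishes by (9), leaving

$$
\int(B_j-X_j)(v^\top X)^l\,M\,dy=0.
$$

Powers of linear forms span the polynomials, which are dense in the continuous functions on the simplex. The measures $m_{c_j}\,dy$ and $X_jM\,dy$ therefore agree on $\sigma(X)=\sigma(a_{c_1},\ldots,a_{c_k})$. Since $X_j=a_{c_j}X_0$, every $S\in\sigma(X)$ satisfies

$$
\int_Sm_{c_j}\,dy=\int_Sa_{c_j}X_0M\,dy=\int_Sa_{c_j}m_{c_0}\,dy.\tag{10}
$$

As $k$ is arbitrary, the equality of the outer terms extends to all $S\in\sigma(h)$ by the $\pi$–$\lambda$ theorem.

**Step 3: The estimator is the posterior given $h$.** Fix $S\in\sigma(h)$, and consider the finite measures

$$
L(S\mid\theta)\,\pi_{c_0}(d\theta)\qquad\text{and}\qquad\int_Sq(d\theta\mid y,c_0)\,m_{c_0}(y)\,dy.
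$$

By (10), they give the same finite integral to every $\Lambda_{c_0,c_j}$, so (U) shows that they are equal. Multiplying by $\Lambda_{c_0,c}$ and using (8), we obtain

$$
L(S\mid\theta)\,\pi_c(d\theta)=\int_Sq(d\theta\mid y,c)\,a_c(y)m_{c_0}(y)\,dy\qquad\text{for every }c\in C.
$$

Taking total masses shows that $a_cm_{c_0}\,dy$ and $m_c\,dy$ agree on $\sigma(h)$. Since $q_c$ is almost everywhere a function of $h$, we may replace $a_cm_{c_0}$ by $m_c$ on the right. The resulting identity is the definition of $q_c=p(\cdot\mid h(y),c)$. ∎

### A.4 Proof of Proposition 3

**Construction.** Proposition 2 provides a ladder with $b>0$. We may assume that two of its contexts have different predictive laws. Otherwise, append a rung with a different predictive law and small prior mass. By (2) and dominated convergence, $b$ remains positive.

Let $w$ be this ladder's prior, $m$ its predictive density, and $\bar w$ the law of $e$ under $\mathbb E_y\widetilde\Pi_y$. Since

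$$
\widetilde\Pi_y(e=\{j\})=\widetilde\Pi_y(z=j)\,w(\{j\},j)/\rho_j,
$$

the law $\bar w$ differs from the prior of $e$. On functions $f$ of $e$ with prior mean zero, the linear map $f\mapsto\mathbb E_{\bar w}f$ is therefore nonzero. The linear map $f\mapsto g$, where $g(y)=\mathbb E_{\Pi_y}f$, is also nonzero because $e$ and $y$ are dependent. Choose $f$ outside both kernels, and scale it so that $|f|\le1$ and $\beta:=\mathbb E_{\bar w}f>0$.

For the sampler on this ladder, let

$$
\phi_t(y)=\min_j\mathbb E[f(e^{(t)})\mid z^{(0)}=j].
$$

Then $\phi_t(y)\to\mathbb E_{\widetilde\Pi_y}f$ for every $y$. By dominated convergence, there is $t_0\ge1$ with $\int\phi_{t_0}m\,dy\ge3\beta/4$. Define

$$
\lambda=\frac{\beta}{8(4t_0+1)},\qquad w_\eta(e,z)=w(e,z)\{1+\lambda\eta f(e)\}.
$$

**Part (a).** The observations have density $m(1+\lambda\eta g)$, where $|g|\le1$ and $g$ is not almost everywhere zero. The average log-likelihood is Lipschitz in $\eta$, uniformly in the data. Up to a term free of $\eta$, it converges uniformly, almost surely, to a continuous function whose unique maximum is $\eta^*$. The posterior therefore concentrates at $\eta^*$.

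**Part (b).** Within a group, $\eta$ enters only the update of $e_i$, and

$$
p_\eta(e\mid z)\ge\frac{1-\lambda}{1+\lambda}\,p_0(e\mid z)\ge(1-2\lambda)\,p_0(e\mid z).
$$

We can thus implement each such update by tossing an independent coin. With probability $1-2\lambda$ we draw from $p_0$, and otherwise we draw from a residual distribution. Until its first residual draw, group $i$ coincides with a reference chain run at $\eta=0$, whose upper variable we call $\hat e_i$. Given the data and the initial state, the reference chains and coins are independent across groups.

Let $\bar f=N^{-1}\sum_if(e_i^{(t_0)})$. Then $\bar f\ge N^{-1}\sum_iV_i$, where

$$
V_i=f(\hat e_i^{(t_0)})-2\cdot\mathbf 1\{\text{group }i\text{ has a residual draw by sweep }t_0\}.
$$

The $V_i$ are independent, lie in $[-3,1]$, and have means at least $\phi_{t_0}(y_i)-4\lambda t_0$. By the strong law, the average of these lower bounds converges almost surely to a limit of at least

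$$
3\beta/4-\lambda-4\lambda t_0=5\beta/8.
$$

Hoeffding's inequality gives $\Pr(\bar f<\beta/2)\to0$, uniformly over initial states.

The full conditional of $\eta$ is proportional to $\prod_i\{1+\lambda\eta f(e_i)\}$. When $\bar f\ge\beta/2$, its logarithmic derivative on $[-1,1]$ satisfies

$$
\lambda\sum_i\frac{f(e_i)}{1+\lambda\eta f(e_i)}\ge\lambda N(\bar f-2\lambda)\ge\frac{\lambda N\beta}{4}.
$$

Comparing the density at $\eta$ and $\eta+\varepsilon$ bounds the conditional probability of $\eta\le1-\varepsilon$ by $e^{-\lambda N\beta\varepsilon/4}$. This proves the claim at $t=t_0$. For $t>t_0$, apply the Markov property at sweep $t-t_0$. ∎

### A.5 Proof of Corollary 1

Fix $y$ and a ladder, and let $Q_j$ be the transition for $\theta$ at rung $j$. Uniform ergodicity means that $\varepsilon_n=\max_j\sup_\theta\|Q_j^n(\theta,\cdot)-q_{c_j}\|_{\rm TV}\to0$.

We first check that the stationary distribution is unique. With probability at least $2^{-n}$, independently of the draws of $\theta$, the variable $e$ is a single rung for $n$ consecutive sweeps. The law of $\theta$ is then within $\varepsilon_n$ of $q_{c_j}$. For large $n$, a subsequent downward move has probability bounded away from zero. Repeating this argument, the chain reaches rung $0$ and stays there for $n$ sweeps, in a fixed total time and with probability bounded below over initial states. A power of the sweep kernel is therefore a strict contraction in total variation.

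At stationarity, let $\mu_j$ be the subprobability law of $\theta$ just after its update, on the event $z=j$. Keep $\rho$ fixed and let $\kappa\to0$. A sweep changes $z$ with probability $O(\kappa)$, so $\|\mu_j-\mu_jQ_j\|_{\rm TV}=O(\kappa)$. Iterating gives

$$
\|\mu_j-\mu_j(\Theta)q_{c_j}\|_{\rm TV}\le O(n\kappa)+\varepsilon_n
$$

for every $n$, so the left side tends to zero. With $\Lambda=\Lambda_{c_{j-1},c_j}$, the balance of flows between adjacent rungs reads

$$
\frac1{\rho_{j-1}}\int\frac{s_j\Lambda}{1+s_j\Lambda}\,d\mu_{j-1}=\frac{s_j}{\rho_j}\int\frac1{1+s_j\Lambda}\,d\mu_j.
$$

Hence the stationary law of $z$ converges to (2). The exact posterior of $z$ and the law of $y$ do not depend on $\kappa$. The first claim now follows from the proof of (3). The second follows from Proposition 2 and dominated convergence. ∎

### A.6 Proof of Proposition 4

**Part (a).** For a given summary, the loss is uniquely minimized by the posterior given that summary. The best summary therefore maximizes mutual information with $\theta$. Constant summaries and $\mathbf 1\{y=0\}$ carry no information, so we compare the informations $I_\pm>0$ of $\mathbf 1\{y=\pm1\}$.

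Let $\mathsf H$ be the binary entropy, and put $F(v)=\mathsf H(\frac{1+\delta v}3)-\mathsf H(\frac{1-\delta v}3)$. Since $F$ is odd,

$$
I_+-I_-=F(\mu)-\mathbb EF(\theta)=F(\mu)-\mu F(1).
$$

The function $\mathsf H''$ is strictly increasing on $(0,1/2]$, so $F$ is strictly convex on $[0,1]$, with $F(0)=0$. Thus $I_+<I_-$ for $0<\mu<1$. The case $\mu<0$ is symmetric.

The resulting estimator applies Bayes' rule with likelihood $1+\delta\theta g_\pm(y)$, according to the sign of $\mu$. Listing values at $y=-1,0,1$,

$$
g_+=(-1,\tfrac12,\tfrac12),\qquad g_-=(-\tfrac12,-\tfrac12,1).
$$

Its log odds differ from the exact ones by $2|\operatorname{artanh}(\delta g_\pm)-\operatorname{artanh}(\delta y)|\le4\delta/3$. Two Bernoulli laws whose log odds differ by $\Delta$ have KL divergence at most $\Delta^2/8$. This gives the stated bound.

**The update of $x$.** In both models, $x$ has full conditional proportional to $\prod_i(1+x\xi_i)$ for signs $\xi_i$, namely $\theta_i$ or $z_i$. Its mode is $[\bar\xi]$, where $[\cdot]$ denotes clipping to $[-3/4,3/4]$. The second derivative of the log density is at most $-N/4$, so

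$$
\mathbb E\big\{(x-[\bar\xi])^2\mid\xi\big\}\le4/N.\tag{11}
$$

The vector $\xi$ forms a finite chain with positive transition probabilities, so the stationary law is unique. Below we fix a data sequence whose empirical frequencies converge to the true probabilities $p_y$.

**Part (b).** At context $x$, the summary $h$ equals one with probability $r_x=(1-\delta|x|)/3$. Since $h$ is binary, the estimator's mean is the linear regression of $\theta$ on $h$. Averaging this mean over data generated at $x^*$ gives

$$
x+k(x)(x^*-x),\qquad k(x)=\frac{\delta^2(1-x^2)}{9r_x(1-r_x)}\in\Big[\frac{7\delta^2}{32},\frac14\Big].
$$

The $\theta_i$ are drawn independently. Together with (11), this shows that one sweep satisfies

$$
\mathbb E\{|x'-x^*|\mid x\}\le(1-7\delta^2/32)\,|x-x^*|+o(1),
$$

uniformly in $x$. At stationarity, $\mathbb E|x-x^*|\to0$.

**Part (c).** Given $y$ and $z=\pm1$, the learned draw of $\theta$ has mean

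$$
\frac{z/2+\delta g_z(y)}{1+\delta zg_z(y)/2}=:A_y+(\tfrac12+B_y)z.
$$

This mean is nonnegative at $z=1$ and nonpositive at $z=-1$, so $|B_y|\le1/2$. Given $\theta$ and $x$, the new value of $z$ has mean

$$
\frac{x+\theta/2}{1+x\theta/2}=\frac{3x+2(1-x^2)\theta}{4-x^2},
$$

which is increasing in both $x$ and $\theta$.

Let $U_y$ be the average of $z_i$ over the groups with $y_i=y$. By (11) and conditional independence, one sweep of the stationary chain sends $U$ to $\Phi(U)+o_P(1)$, where

$$
\Phi(U)_y=\frac{3x+2(1-x^2)\{A_y+(\frac12+B_y)U_y\}}{4-x^2},\qquad x=x(U):=\Big[\sum_yp_yU_y\Big].
$$

The map $\Phi$ is continuous and order preserving on $[-1,1]^3$.

We next locate its fixed points. Put $v=1-x^2$. At a fixed point,

$$
U_y-x=\frac{2v(A_y+xB_y)}{3-2vB_y}.
$$

Hence $x=[x+G(x)]$, where $G(x)$ is the average of the right side under $p_y=(1+\delta x^*y/2)/3$. Expanding in $\delta$,

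$$
\begin{aligned}
A&=\tfrac38\delta(g_++g_-)-\tfrac3{16}\delta^2(g_+^2-g_-^2)+O(\delta^3),\\
B&=\tfrac38\delta(g_+-g_-)-\tfrac3{16}\delta^2(g_+^2+g_-^2)+O(\delta^3).
\end{aligned}
$$

Here $g_++g_-=3y/2$ and $g_+-g_-=(-\frac12,1,-\frac12)$. Up to $O(\delta^3)$, averaging under $p$ gives

$$
\mathbb EA=\tfrac3{16}\delta^2x^*,\qquad\mathbb EB=-\tfrac3{16}\delta^2,\qquad\mathbb E[AB]=0,\qquad\mathbb E[B^2]=\tfrac9{128}\delta^2.
$$

Therefore, uniformly in $x$,

$$
G(x)=\frac{2v}3\,\mathbb E\Big[(A+xB)\Big(1+\frac{2v}3B\Big)\Big]+O(\delta^3)
=\frac{\delta^2}{32}(1-x^2)(4x^*-3x-x^3)+O(\delta^3).
$$

For small $\delta$, $G$ is positive on $[-3/4,x_\infty-\varepsilon/3]$ and negative on $[x_\infty+\varepsilon/3,3/4]$. Since $|x_\infty|\le2/3$, the equation $x=[x+G(x)]$ has no solution in either interval. Every fixed point thus satisfies $|x(U)-x_\infty|\le\varepsilon/3$.

The iterates of $\Phi$ from $-\mathbf 1$ and $\mathbf 1$ converge monotonically to fixed points, and they bracket every other orbit. So there is a $t$, independent of $N$, such that $|x(\Phi^t(U))-x_\infty|\le2\varepsilon/3$ for all $U$. By uniform continuity of $\Phi$ and (11), the stationary chain satisfies

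$$
x^{(t)}=x(\Phi^t(U^{(0)}))+o_P(1).
$$

Since $x^{(t)}$ has the stationary law, part (c) follows.

**Part (d).** Take the loop with prior means $(\frac12,-\frac12,\frac12)$ and odds $(2,1,1)$. Along this loop $s\Lambda\in[1/3,6]$, so $\gamma\ge1/7$. Write $\pi_\pm$ for the two priors. Both integrals in $R_s(+,-)$ weight the corresponding likelihood by $\pi_+\pi_-/(\pi_++s\pi_-)$. After normalization, these weights give $\theta$ the mean $f_s=(s-1)/\{2(s+1)\}$. Thus, up to a factor independent of $s$, $R_s(+,-)$ equals $(1+\delta g_+f_s)/(1+\delta g_-f_s)$, and

$$
H=\log\frac{R_2(+,-)}{R_1(+,-)}=\log\frac{1+\delta g_+(y)/6}{1+\delta g_-(y)/6}.
$$

Since $|g_+-g_-|\ge1/2$ and $1+\delta/6\le13/12$, we obtain $|H|\ge\delta/13$. ∎
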